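# Provable Locking and Memorization in Dataset Condensation via Hinge-Switching Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-matching condensation is understood to work by averaging: each condensed sample mixes many training examples, and their noise cancels. For hinge-loss SVMs, this has been proved only for inner loops that end at about the time the first examples leave the active set, or earlier. We determine what happens afterwards under a Gaussian class model with signal $\mu$ and noise level $\sigma$. Two opposite outcomes occur, with a sharp transition at the SVM step size $\eta_*=\sigma\|\mu\|^{-3}\sqrt{2\log(\|\mu\|/\sigma)}$. For a fraction $1-\eta_*/\eta$ of the step sizes near $\eta>\eta_*$, each condensed sample switches off its own hinge and stays at the class mean, however long the inner loop runs. Below $\eta_*$ this never happens, and the number of examples being averaged falls according to an explicit law. Under weak regularization it falls to one. Each condensed sample is then a rescaled copy of the hardest example in its class, and the risk is exponentially larger than that of a random one-shot coreset. We also prove copying, for small steps and weak regularization, on any dataset whose signed examples are distinct and have positive inner products.

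## 1 Introduction

Dataset condensation replaces a training set by a few synthetic samples (Wang et al., 2018). In gradient matching (Zhao et al., 2021), these samples are adjusted along a training run so that their gradients follow those of the real data. The result is expected to generalize better than a selection of real examples and to reveal less about any one of them.

Anonymous (n.d.) analyzed this procedure for regularized hinge-loss SVMs with one condensed sample per class. That paper writes each condensed sample as a nonnegative combination of its initialization and the training examples. The training coefficients are uniform during an initial *linear window*, in which every hinge is active, and this gives a $\sqrt n$ gain over random selection. Past the window, the certified gain decays geometrically, and the risk bound is vacuous after $O(\log n)$ further steps. A vacuous bound does not tell us whether the averaging has stopped. We therefore ask: *How many training examples does a condensed sample actually average?*

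The answer depends on the hinge indicator of the condensed sample itself, which we call its *gate*. Near the end of the linear window, the easiest examples begin to leave the active set, while the margin of the condensed sample approaches one. If the margin gets there first, the gate closes and preserves the class mean. If enough examples leave first, the condensed sample shrinks, its gate stays open, and it follows the dwindling active set. The SVM step size decides which happens first, and small steps give the harmful outcome.

We make three contributions.

1. We prove that the condensed samples either lock onto the class means or collapse onto a vanishing fraction of the data, and we locate the transition with its leading constant. Both statements hold for arbitrarily long inner loops.
2. Below the transition, we find the exact asymptotic decay of the effective sample size. We show that it ends in a copy of one identified example, and we compute the resulting risk exponent.
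3. We extend copying beyond the Gaussian model. As the inner-loop length varies, the outputs include every example on which the hard-margin classifier depends.

Table 1: Analyses of gradient-matching condensation.

| Work | Learner | Dynamics covered | Conclusion |
|---|---|---|---|
| Lee et al. (2022) | Linear classifier | Static optimum | Class-common features can hurt |
| Kinoshita et al. (2026) | Two-layer network | One-step matching | Latent subspace is encoded |
| Anonymous (n.d.) | SVM | Informative near the linear window | Lower bound on averaging |
| This paper | SVM | Unbounded inner loops | Sharp transition, decay law, copying |

### 1.1 Related Works

#### 1.1.1 Theory of Dataset Condensation

Most theory concerns regression and asks how many synthetic points suffice (Izzo & Zou, 2023; Maalouf et al., 2023; Chen et al., 2024). Kinoshita et al. (2026) show that one-step matching encodes the latent subspace of a multi-index model. Our algorithm, coefficient expansion and evaluator come from Anonymous (n.d.), which names activity switching as an obstacle to further analysis.

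Lee et al. (2022) observed that classwise matching aligns a synthetic sample with the average of the examples that generate gradients. They showed that it can lose to random selection when features shared by the classes dominate. Our class means have no shared component, and the failure comes from the dynamics. Empirically, distilled data resemble early stopping (Yang et al., 2024), and matching later parts of a trajectory yields harder patterns (Guo et al., 2024).

#### 1.1.2 Memorization and Step Size

Dong et al. (2022) proposed condensation as a privacy mechanism, and Carlini et al. (2022) disputed their evidence. Later experiments found leakage through initialization at private examples (Zhao & Zhang, 2025) and through encoded training trajectories (Chen et al., 2026). The copies below arise from a random initialization and can be read directly from the output.

Examples near the margin are known to be exposed by trained weights (Haim et al., 2022), and adversarially chosen weights can make one example dominate a batch gradient (Wen et al., 2022). Wu et al. (2025) prove that large steps prevent memorization in denoising score matching. The protection we find has a different source, namely the gate.

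## 2 Preliminaries

### 2.1 Data generation model

The training set has $n$ examples, split into classes $I_+$ and $I_-$ of size $n/2$. The signed examples $z_i=y_i\mathbf x_i$ are independent $\mathcal N(\mu,\sigma^2I_d)$ vectors. Their class means are $\bar z_\pm$, and their overall mean is $\bar z$. The *hardest* example of a set is the one that minimizes $\langle z_i,\mu\rangle$. We write $\bar\Phi$ for the standard normal upper tail.

### 2.2 Gradient-Matching Dataset Condensation Algorithm

We study Algorithm 1 of Anonymous (n.d.). The signed condensed samples start at $s_y^{\rm init}\sim\mathcal N(0,\sigma_{\mathcal S}^2I_d)$ and are carried through $T_{\rm out}$ restarts. Each restart draws $w_0\sim\mathcal N(0,\sigma_w^2I_d)$ and performs $T_{\rm in}$ steps

$$
w_{t+1}=(1-\eta_w\lambda)w_t+\frac{\eta_w}{n}\sum_{i=1}^nq_{t,i}z_i,\qquad
s_{y,t+1}=s_{y,t}+\theta\,Q_{y,t}\Big(\frac2n\sum_{i\in I_y}q_{t,i}z_i-s_{y,t}\Big).
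\tag{1}
$$

Here $\theta=2\eta_{\mathcal S}$ is twice the synthetic step size, and

$$
q_{t,i}=\mathbb 1\{\langle w_t,z_i\rangle<1\},\qquad Q_{y,t}=\mathbb 1\{\langle w_t,s_{y,t}\rangle<1\}.
$$

Example $i$ is *active* if $q_{t,i}=1$, and the gate of class $y$ is *open* if $Q_{y,t}=1$. The output is $\{(ys_y,y)\}_{y=\pm1}$, where $s_y$ is the final iterate.

### 2.3 Effective Sample Size and Evaluation

Induction on (1) gives, at every step of every restart,

$$
s_y=v_y\,s_y^{\rm init}+\frac2n\sum_{i\in I_y}f_iz_i,\qquad v_y\ge0,\quad 0\le f_i\le1-v_y.
\tag{2}
$$

A step with an open gate replaces $v_y$ by $(1-\theta)v_y$ and $f_i$ by $(1-\theta)f_i+\theta q_{t,i}$. The *effective sample size* of the output is

$$
N=\|f\|_1^2/\|f\|_2^2,\qquad f=(f_1,\dots,f_n).
$$

It equals $n$ for the two class means and $2$ for a one-shot coreset, which keeps one example per class.

The directional evaluator classifies with the normal vector $s_++s_-$. If this vector makes angle $\vartheta$ with $\mu$, its risk is $\mathcal R=\bar\Phi(\|\mu\|\cos\vartheta/\sigma)$. The Bayes risk is $\mathcal R_*=\bar\Phi(\|\mu\|/\sigma)$.

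### 2.4 Assumptions

We use the dimensionless quantities

$$
\varepsilon=\frac{\sigma}{\|\mu\|},\quad \nu=\varepsilon^2d,\quad h=\eta_w\|\mu\|^2,\quad \ell=\frac{\lambda}{\|\mu\|^2},\quad \gamma=\frac h\varepsilon,\quad \Gamma=\sqrt{2\log(1/\varepsilon)},\quad L=\log n.
$$

Thus $\eta_w/\eta_*=\gamma/\Gamma$. We also set $\rho=1-h\ell$.

**Assumption 2.1.** The constants $\kappa,\theta\in(0,1)$ are fixed, $n\to\infty$, and the following hold.

**A1. Signal strength.** $\nu\le1$.

**A2. Dimension and sample size.** $d\ge n^\kappa$ and $n\varepsilon\ge n^\kappa$.

**A3. Step size and regularization.** $0<h\le L^{-2}$, $0<\ell\le L^{-2}$ and $\gamma\ell\le1$.

**A4. Small initialization.** $\sigma_w\|\mu\|\sqrt d\le\varepsilon$ and $\sigma_{\mathcal S}\sqrt d\le\|\mu\|$.

These conditions are compatible with those of Anonymous (n.d.). For instance, both sets hold for $n=d^2$, $\|\mu\|^2=d$, a small constant $\sigma$, $\ell=n^{-2}$, $h\le L^{-2}$, bounded $T_{\rm out}$ and small enough initialization.

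We fix one more constant $\beta\in(0,1)$. Positive constants $c,C$ depend only on $\kappa,\theta,\beta$ and may change between lines. All error terms are uniform in time, in $T_{\rm in}$ and in $T_{\rm out}\ge1$.

## 3 Main Results

### 3.1 Locking or collapse

Starting from zero, $t$ fully active steps on noiseless data produce the margin $m_t$ below. We measure its distance from one in units of $\varepsilon$:

$$
m_t=\frac{1-\rho^t}{\ell},\qquad \chi_t=\frac{m_t-1}{\varepsilon}.
$$

The deterministic sequence $\chi_t$ increases by at most $\gamma$ per step, and by $(1+o(1))\gamma$ while $m_t\le2$. We say that the step size

- **skips** if no $\chi_t$ lies in $[-(1+\beta)\Gamma,\,1]$;
- **hits** if some $\chi_t$ lies in $[-(1-\beta)\Gamma,\,-1]$.

Every step size $\eta_w\le(1-\beta)\eta_*$ hits, with $\beta/2$ in place of $\beta$.

**Theorem 3.1** (Locking or collapse). *Under Assumption 2.1, the following hold with probability tending to one.*

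*(i) If the step size skips, then for every $T_{\rm in}\ge1/h$,*

$$
\|s_y-\bar z_y\|=o(\sigma)\quad(y=\pm1),\qquad N=(1-o(1))\,n.
$$

*(ii) If the step size hits and $\gamma\le L$, then the gates never close during the last restart. For every $T_{\rm in}\ge(n+L^2/\ell)/\gamma$,*

$$
N=(1+o(1))\frac{\lambda n}{\|\mu\|^2}+O\big(\sqrt d\,\log^5n\big)=o(n).
$$

Above $\eta_*$, skipping and hitting step sizes alternate in short intervals. A slight randomization gives their proportions.

**Corollary 3.2** (Sharp transition). *Fix $M>0$, and draw $\eta_w$ uniformly from $[M\eta_*,(1+1/L)M\eta_*]$, independently of everything else. Under Assumption 2.1, with $T_{\rm in}$ as in Theorem 3.1(ii), $N/n$ converges in law to a Bernoulli variable with mean $(1-1/M)_+$.*

### 3.2 From an average to a copy

The next theorem follows the collapse as the inner loop grows.

**Theorem 3.3** (Decay and copying). *Suppose that Assumption 2.1 holds and $\eta_w\le(1-\beta)\eta_*$. The following hold with probability tending to one.*

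*(i) For all $T_{\rm in}$ with $(1+\beta)/h\le T_{\rm in}\le\min\{n,1/\ell\}/(\gamma L^3)$,*

$$
N=(1+o(1))\frac{n}{r\sqrt{2\log r}},\qquad r=\frac{hT_{\rm in}-1}{\varepsilon}.
$$

*(ii) Let $i_y$ be the hardest example of class $y$. For all $T_{\rm in}$ with $n\le\gamma T_{\rm in}\le1/(\ell L)$, there are $\omega_y\in(0,2/n]$ such that*

$$
\big\|s_y/\omega_y-z_{i_y}\big\|\le e^{-n^c}\|\mu\|.
$$

*The same bound, with its own scale, holds for $s_++s_-$ and the hardest example overall. Moreover, $N=1+o(1)$.*

The linear window has length about $1/h$. Part (i) shows that, for small $\ell$, an inner loop of twice this length already has $N\le n/\sqrt d$.

**Corollary 3.4** (Risk exponents). *With probability tending to one,*

$$
\log\frac{\mathcal R}{\mathcal R_*}=
\begin{cases}
(1+o(1))\dfrac{d}{2n}+o(1)&\text{in Theorem 3.1(i)},\\[2mm]
(1+o(1))\dfrac{d}{2(2+\nu)}&\text{for a random one-shot coreset},\\[2mm]
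(1+o(1))\dfrac{d}{2(1+\nu)}&\text{in Theorem 3.3(ii)}.
\end{cases}
$$

*In the last case, condensation has at least $e^{d/13}$ times the risk of the random coreset.*

This is consistent with the theorem of Anonymous (n.d.), whose bound is vacuous at these inner-loop lengths. It shows that the advantage over random selection can be fully retained or reversed under that paper's assumptions.

### 3.3 Dynamical structure: Active sets and gates

For the proofs, divide $z_i$ and $s_y$ by $\|\mu\|$ and multiply $w_t$ by $\|\mu\|$. All indicators are unchanged, $\|\mu\|=1$, and $(\eta_w,\lambda)$ becomes $(h,\ell)$. Write

$$
z_i=(1+\varepsilon g_i)\mu+\varepsilon\zeta_i,
$$

where $g_i\in\mathbb R$ and $\zeta_i\in\mu^\perp$ are independent standard Gaussians.

We analyze only the last restart and allow any inherited coefficients that satisfy (2). The weights do not depend on the condensed samples, so this covers all $T_{\rm in}$ and $T_{\rm out}$. Let $\mathcal A_t$ be the active set, and define

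$$
p_t=\frac{|\mathcal A_t|}{n},\quad u_{t,i}=\langle w_t,z_i\rangle,\quad W_t=\langle w_t,\mu\rangle,\quad X_t=\frac{W_t-1}{\varepsilon},\quad J(x)=\{i:g_i<-x\}.
$$

Set $\delta=n^{-\kappa/4}$ and $K=\sqrt d\,L^3$. The next four lemmas hold on the event of Lemma A.1 and are proved in Appendix B.

**Lemma 3.5** (Mean margin). *For every $t\ge0$:*

*(i) $\|w_t\|\le C$, $\langle w_t,\bar z_y\rangle=1+\varepsilon(X_t+o(1))$, and*

$$
X_{t+1}-X_t=\gamma\big((1+o(1))p_t-\ell W_t\big).
\tag{3}
$$

*(ii) If $X_t\le3$, then $p_t\ge c/\sqrt L$ and $X_{t+1}\ge X_t+c\gamma/\sqrt L$. For any $x\le1$, the inequality $X_t\ge x$ persists once it holds.*

*(iii) If $X_t\le-1/2$, both gates are open.*

*(iv) Example $i$ is active if $\chi_t\le-1-(g_i)_+$. If $m_t\le2$, then*

$$
|X_t-\chi_t|\le2\gamma\sum_{k<t}\rho^{t-1-k}(1-p_k)+o(1).
$$

**Lemma 3.6** (Active sets). *Let $\gamma\le L$, and let $t_0$ be the first time with $\chi_t\ge-3\sqrt L$. Then $ht_0=1+o(1)$ and $X_{t_0}=\chi_{t_0}+o(1)$. For $t\ge t_0$ we have $-4\sqrt L\le X_t\le CL$, and:*

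*(i) If $\gamma\ell(t-t_0)\le1$, then for every $i$,*

$$
\Big|\frac{u_{t,i}-1}{\varepsilon}-X_t-g_i-b_{t,i}\Big|\le\delta,\qquad b_{t,i}=\frac{\nu\gamma}{n}\sum_{k=t_0}^{t-1}\rho^{t-1-k}q_{k,i}.
\tag{4}
$$

*(ii) With no upper limit on $t$, $\;|\mathcal A_t\triangle J(X_t)|=o(n\bar\Phi(X_t))+O(K)$.*

**Lemma 3.7** (Gate dichotomy).

*(i) If the step size skips, both gates are open before the first time $t_+$ with $\chi_t>1$, and closed from then on. For $t\ge1/h$, we have $v_{y,t}+\|f_t-\mathbf 1\|_1/n=o(\varepsilon)$.*

*(ii) If the step size hits and $\gamma\le L$, both gates are open at all times.*

*Remark.* The value of $\Gamma$ comes from a comparison of masses. Margins exceed one only by about $\varepsilon$, so a condensed sample that has lost much more than an $\varepsilon$ fraction of its mass cannot reach margin one. At $X_t=-x$, the inactive fraction is about $\bar\Phi(x)$. This equals $\varepsilon$ at $x\approx\Gamma$.

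**Lemma 3.8** (From active sets to $N$). *Suppose both gates are always open, and let $T_{\rm in}\ge k_0=\lceil2L/\theta\rceil$.*

*(i) If each of the last $k_0$ active sets differs from a nonempty set $J$ in $o(|J|)$ elements, then $N=(1+o(1))|J|$.*

*(ii) If each has at most $k$ elements and the last is nonempty, then $N\le CLk$. Further steps with empty active sets do not change $N$.*

*Proof of Theorem 3.1.* Part (i) follows from Lemma 3.7(i) and (2), since $z_i$ and $s_y^{\rm init}$ have bounded norm.

For (ii), Lemma 3.7(ii) keeps the gates open. Put $\bar\ell=\max\{\ell,KL/n\}$. Since $\sqrt d\le1/\varepsilon\le n^{1-\kappa}$, we have $\bar\ell\le L^{-2}$. For $t\ge t_0$, Lemma 3.6 and (G4) of Lemma A.1 give $W_t=1+o(1)$ and

$$
p_t=(1+o(1))\bar\Phi(X_t)+o(\bar\ell).
$$

Fix $\alpha\in(0,1/2)$, and define $x^-<x^+$ by $\bar\Phi(x^\mp)=(1\pm\alpha)\bar\ell$. By (3), $X_t$ rises by at least $\alpha\gamma\bar\ell/2$ when it is below $x^-$, and it never falls by more than $2/L$ in a step. Hence, from time $t_0+O(L/(\alpha\gamma\bar\ell))$ on, $X_t\ge x^--2/L$ and $p_t\le2\bar\ell$. Upward steps are then at most $3/L$.

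If $\bar\ell=\ell$, then $X_t$ also falls by at least $\alpha\gamma\ell/2$ when it is above $x^+$. After another $O(L/(\alpha\gamma\bar\ell))$ steps it stays below $x^++3/L$. All these times are $o(n/\gamma)$.

Suppose $\ell n\ge KL$. Since $\alpha$ was arbitrary, $\bar\Phi(X_t)=(1+o(1))\ell$ for $t\ge n/(2\gamma)$. The active sets then differ from $J(\bar\Phi^{-1}(\ell))$ in $o(\ell n)$ elements. Lemma 3.8(i) gives $N=(1+o(1))\ell n$.

Otherwise, $|\mathcal A_t|\le2KL$ for $t\ge n/(2\gamma)$. An empty active set requires $X_t>3$ and lowers $X_t$ by at least $\gamma\ell$. At most $CL/(\gamma\ell)$ such steps can occur consecutively, so some active set in $[n/\gamma,T_{\rm in})$ is nonempty. Lemma 3.8(ii), applied at the last one, gives $N\le CKL^2$. □

### 3.4 Consequences for arbitrary data

Copying does not require Gaussian noise, and it persists for any fixed multiple of the weight-decay time $1/(\eta_w\lambda)$. Call an example *essential* if deleting it changes the minimum-norm solution of the constraints $\langle w,z_i\rangle\ge1$.

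**Theorem 3.9** (Copying without a data model). *Fix distinct $z_1,\dots,z_n$ with $n\ge4$ and $G=\min_{i,j}\langle z_i,z_j\rangle>0$. Fix $\theta\in(0,1)$, $T_{\rm out}$ and $s_\pm^{\rm init}$. Let $w_0$ have a density supported on a ball on which all $|\langle w,z_i\rangle|$ and $|\langle w,s_y^{\rm init}\rangle|$ are at most $1/2$.*

*For $\alpha,\tau>0$, let $\mathcal C$ be the event that, for every*

$$
T_{\rm in}\in\big[\,2n/(\eta_wG),\ \tau/(\eta_w\lambda)\,\big],
$$

*each condensed sample is within angle $\alpha$ of a training example of its class. Then*

$$
\lim_{\eta_w\to0}\ \liminf_{\lambda\to0}\ \mathbb P(\mathcal C)=1.
$$

*For $\tau$ large enough, this remains true if $\mathcal C$ also requires every essential example to be copied in this sense at some $T_{\rm in}$ in the interval.*

## 4 Discussion

Early stopping plays different roles on the two sides of the transition. When the step size skips, the gate stops the synthetic updates automatically. Below $\eta_*$, the inner-loop length controls how many examples are averaged, and reducing the SVM step size is no safeguard against memorization.

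The copies have small norm. At the first time all training margins reach one, the hardest example appears with scale $(2+o(1))/n$. The scale then decays geometrically during each stretch in which that example is inactive. Neither the directional evaluator nor an observer who normalizes the output is affected by this, but finite precision could hide a copy after a long stretch.

Our results are asymptotic, hold the synthetic step size fixed, and use one condensed sample per class. We report no experiments. The constant in $\eta_*$ depends on Gaussian tails. When $\ell n$ is below about $\sqrt d$, Theorem 3.1(ii) gives only an upper bound on the long-run value of $N$, and its exact order there remains open.

## References

Anonymous. Provable generalization of dataset condensation for classification via signal–noise dynamics. Manuscript under double-blind review, n.d.

N. Carlini, V. Feldman, and M. Nasr. No free lunch in "Privacy for free: How does dataset condensation help privacy". arXiv:2209.14987, 2022.

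H. Chen et al. Turning black box into white box: Dataset distillation leaks. arXiv:2603.01053, 2026.

Y. Chen, W. Huang, and T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. *NeurIPS*, 2024.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

T. Dong, B. Zhao, and L. Lyu. Privacy for free: How does dataset condensation help privacy? *ICML*, 2022.

Z. Guo et al. Towards lossless dataset distillation via difficulty-aligned trajectory matching. *ICLR*, 2024.

N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

Z. Izzo and J. Zou. A theoretical study of dataset distillation. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.

Y. Kinoshita, N. Nishikawa, and T. Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. arXiv:2603.14830, 2026.

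M. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

S. Lee, S. Chun, S. Jung, S. Yun, and S. Yoon. Dataset condensation with contrastive signals. *ICML*, 2022.

A. Maalouf et al. On the size and approximation error of distilled datasets. *NeurIPS*, 2023.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

T. Wang, J.-Y. Zhu, A. Torralba, and A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

Y. Wen, J. Geiping, L. Fowl, M. Goldblum, and T. Goldstein. Fishing for user data in large-batch federated learning via gradient magnification. *ICML*, 2022.

Y.-H. Wu, P. Marion, G. Biau, and C. Boyer. Taking a big step: Large learning rates in denoising score matching prevent memorization. arXiv:2502.03435, 2025.

W. Yang, Y. Zhu, Z. Deng, and O. Russakovsky. What is dataset distillation learning? arXiv:2406.04284, 2024.

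B. Zhao, K. R. Mopuri, and H. Bilen. Dataset condensation with gradient matching. *ICLR*, 2021.

Y. Zhao and J. Zhang. Does training with synthetic data truly protect privacy? arXiv:2502.12976, 2025.

# A Preliminary Lemmas

We use the normalization of Section 3.3. Assumption 2.1 gives $n^{\kappa-1}\le\varepsilon\le n^{-\kappa/2}$, and hence $c\sqrt L\le\Gamma\le\sqrt{2L}$. Mills' ratio gives, for fixed $b>0$ and for $x\le3\sqrt L$,

$$
\bar\Phi(b\Gamma+O(1))=\varepsilon^{b^2+o(1)},\qquad \bar\Phi\big(x+o(L^{-1/2})\big)=(1+o(1))\bar\Phi(x).
$$

A bar with subscript $B$ denotes an average over $B$. Let $B_0=\{i:g_i\le-4\}$ and $\Delta=L^{-3/4}$.

**Lemma A.1.** *With probability tending to one, the following hold for all $i,j$, all $I\in\{I_+,I_-,[n]\}$ and all $B\in\{I_+,I_-,[n],B_0\}$.*

*(G1) $|g_i|\le\sqrt{2L}$ and $|\langle\zeta_i,\zeta_j\rangle-d\,\mathbb 1\{i=j\}|\le C\sqrt{dL}$.*

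*(G2) $|B|\ge cn$, $\;\varepsilon|\langle\bar\zeta_B,\zeta_j\rangle|=o(\delta)$, $\;\bar g_I=o(1)$ and $\|\bar\zeta_{[n]}\|^2=(1+o(1))d/n$.*

*(G3) $\sum_{i\in S}\langle w,\zeta_i\rangle^2\le C(d+|S|L)\|w\|^2$ for every $S\subset[n]$ and every $w$.*

*(G4) $\#\{i\in I:\pm g_i>x\}=(1+o(1))|I|\bar\Phi(x)+o(L^2)$, uniformly in $x$.*

*(G5) The two smallest values of $g_i$ in $I$ differ by at least $\Delta$.*

*(G6) $\|w_0\|\le2\varepsilon$ and $\|s_y^{\rm init}\|\le2$. The quantities $|\langle w_0,\mu\rangle|/\varepsilon$, $|\langle w_0,\zeta_i\rangle|$ and $|\langle s_y^{\rm init},z_i\rangle|$ are $o(\delta)$.*

*Proof.* Gaussian and chi-square tail bounds with a union bound give (G1) and (G6), since $d\gg L$. The last three quantities in (G6) are $O(\sqrt{L/d})$.

For (G2), each $B$ is independent of the vectors $\zeta_i$. Given $B$ and $\zeta_j$, the variable $\langle\bar\zeta_B,\zeta_j\rangle$ is Gaussian, with mean and variance both in $[0,\|\zeta_j\|^2/|B|]$. Therefore

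$$
\varepsilon|\langle\bar\zeta_B,\zeta_j\rangle|\le C\varepsilon\big(d/n+\sqrt{dL/n}\big)\le C\big(n^{-\kappa}+\sqrt{L/n}\big).
$$

The other claims in (G2) are laws of large numbers.

A $k\times d$ standard Gaussian matrix has norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Taking $t=2\sqrt{kL}$ and summing over all subsets of each size $k\ge1$ gives (G3).

Bernstein's inequality at the points where $n\bar\Phi(x)$ is an integer, together with monotonicity, bounds the error in (G4) by

$$
C\big(\sqrt{nL\bar\Phi(x)}+L\big)\le C\big(n\bar\Phi(x)L^{-1/2}+L^{3/2}\big).
$$

Finally, $\sqrt{2L}$ times the gap in (G5) converges in law to a standard exponential variable (Leadbetter et al., 1983, Chapters 1–2). □

This event does not depend on $h$ or $\ell$. On it,

$$
\langle z_i,z_j\rangle=1+\nu\,\mathbb 1\{i=j\}+O(\varepsilon\sqrt L)>0.
\tag{5}
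$$

# B Missing Proofs

## B.1 Proof of Lemma 3.5

Write $w_t=\rho^tw_0+\sum_ja_{t,j}z_j$, where $a_{0,j}=0$ and $a_{t+1,j}=\rho a_{t,j}+hq_{t,j}/n$. The total $A_t=\sum_ja_{t,j}$ satisfies $A_{t+1}=\rho A_t+hp_t$. By (5) and (G6), no example is active if $A_t\ge1+C\varepsilon\sqrt L$. Consequently,

$$
A_t\le1+C\varepsilon\sqrt L+h,\qquad W_t=A_t+O(\varepsilon\sqrt L),\qquad u_{t,i}=A_t+\nu a_{t,i}+O(\varepsilon\sqrt L).
\tag{6}
$$

In particular, $\|w_t\|\le C$, $W_t\le2$ and $\langle w_t,s_y^{\rm init}\rangle=o(1)$. By (G2) and (G6), $\langle w_t,\bar\zeta_B\rangle=o(1)$, so

$$
\langle w_t,\bar z_B\rangle=W_t(1+\varepsilon\bar g_B)+o(\varepsilon).
\tag{7}
$$

For (i), apply (7) with $B=I_y$. Equation (3) is the inner product of the weight update with $\mu$.

For (ii), let $D$ be the average of $1-u_{t,i}$ over $B_0$. If $X_t\le3$, then (7) gives

$$
D\ge1-(1+3\varepsilon)(1-4\varepsilon)-o(\varepsilon)\ge\varepsilon/2.
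$$

By (6) and (7), each $1-u_{t,i}$ is at most $D+C\varepsilon\sqrt L$. The active fraction of $B_0$ is thus at least $D/(D+C\varepsilon\sqrt L)\ge c/\sqrt L$. Equation (3) and $\ell\le L^{-2}$ give the claimed increase. If instead $X_t>3$, then $X_{t+1}>3-2\gamma\ell\ge1$. This proves persistence.

For (iii), all margins are at least $-o(\varepsilon)$, by (5) and (G6). Thus (2) and part (i) give

$$
\langle w_t,s_{y,t}\rangle\le o(1)\,v_{y,t}+(1-v_{y,t})\big(\langle w_t,\bar z_y\rangle+o(\varepsilon)\big)<1.
$$

For (iv), note that $a_{t,j}\le m_t/n$. If $m_t\le2$, positivity in (5), (G2) and (G6) give

$$
u_{t,i}\le m_t\langle\bar z,z_i\rangle+o(\varepsilon)=m_t(1+\varepsilon g_i)+o(\varepsilon).
$$

This is at most $1-\varepsilon+o(\varepsilon)$ when $\chi_t\le-1-(g_i)_+$. Also,

$$
W_t=m_t-\sum_j(m_t/n-a_{t,j})(1+\varepsilon g_j)+o(\varepsilon).
$$

The sum lies between $0$ and $2(m_t-A_t)=2h\sum_{k<t}\rho^{t-1-k}(1-p_k)$. □

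## B.2 Proof of Lemma 3.6

Since $m_{t_0}=1+o(1)$ and $\ell=o(1)$, we have $ht_0=1+o(1)$. By Lemma 3.5(iv) and (G1), every example is active before $t_0$, and $X_{t_0}=\chi_{t_0}+o(1)$. The bounds on $X_t$ follow from Lemma 3.5(ii) and (6). Hence, for $t\ge t_0$,

$$
\frac{u_{t,i}-1}{\varepsilon}=X_t+W_tg_i+\langle w_t,\zeta_i\rangle=X_t+g_i+\langle w_t,\zeta_i\rangle+o(\delta).
\tag{8}
$$

For (i), split $a_t$ into the contribution of the steps before $t_0$, which is constant across examples, and a remainder $a'_t$. Summing (3) gives

$$
\|a'_t\|_1\le h\sum_{k=t_0}^{t-1}p_k\le2\varepsilon(X_t-X_{t_0})+4h\ell(t-t_0)\le C\varepsilon L.
$$

The initialization and the constant part contribute $o(\delta)$ to $\langle w_t,\zeta_i\rangle$, by (G6) and (G2). By (G1), the remainder contributes

$$
\varepsilon d\,a'_{t,i}+O\big(\varepsilon\|a'_t\|_1\sqrt{dL}\big)=b_{t,i}+O(\varepsilon L^{3/2}).
$$

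Substituting into (8) proves (4).

For (ii), we adapt the norm estimate in the perceptron convergence proof (Novikoff, 1962). Let $P_t$ be the squared norm of the projection of $w_t$ onto $\mu^\perp$. By (G2) and (G6), $P_{t_0}\le C(\varepsilon^2+1/n)\le C\varepsilon$. For active $i$, (8) gives $\langle w_t,\zeta_i\rangle\le C\sqrt L$. Since $\|\varepsilon\zeta_i\|^2\le2$ and $h\le\varepsilon L$,

$$
P_{t+1}\le\rho^2P_t+C\varepsilon\sqrt L\,hp_t+2h^2p_t^2\le\rho P_t+C\varepsilon L\,hp_t.
$$

Comparison with the recursion for $A_t$ yields $P_t\le P_{t_0}+C\varepsilon LA_t\le C\varepsilon L$ for all $t\ge t_0$.

Let $S=\{i:|\langle w_t,\zeta_i\rangle|>1/L\}$. By (G3), $|S|L^{-2}\le C\varepsilon L(d+|S|L)$. Since $\varepsilon L^4\to0$, this gives $|S|\le C\varepsilon dL^3\le CK$. By (8), every element of $\mathcal A_t\triangle J(X_t)$ outside $S$ satisfies $|g_i+X_t|\le2/L$. There are $o(n\bar\Phi(X_t))+o(L^2)$ such indices, by (G4) if $X_t\le3\sqrt L$ and by (G1) otherwise. □

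## B.3 Proof of Lemma 3.7

For (i), let $E=\{i:g_i>(1+\beta)\Gamma-1\}$. By (G4) and A2, $|E|=o(n\varepsilon)$. For $t<t_+$ we have $\chi_t<-(1+\beta)\Gamma$, so every example outside $E$ is active. Lemma 3.5(iv) then gives

$$
|X_t-\chi_t|\le\frac{2m_t|E|}{n\varepsilon}+o(1)=o(1)\qquad(t\le t_+).
$$

By Lemma 3.5(iii), both gates are open before $t_+$.

Since $m_t\le ht$, we have $t_+\ge1/h\ge L^2$. For $1/h\le t\le t_+$ and $i\notin E$, both $v_{y,t}$ and $1-f_{t,i}$ are at most $(1-\theta)^t=o(\varepsilon)$. This proves the coefficient bound up to time $t_+$, and it gives $\|s_{y,t_+}-\bar z_y\|=o(\varepsilon)$.

Lemma 3.5(ii) gives $X_t\ge1/2$ for all $t\ge t_+$. For these $t$, Lemma 3.5(i) yields

$$
\langle w_t,s_{y,t_+}\rangle\ge1+\varepsilon/2-o(\varepsilon)>1.
$$

By induction the gates stay closed, and the coefficients do not change again.

For (ii), let $t_1$ be the first time with $\chi_t\ge-(1-\beta)\Gamma$. Hitting gives $\chi_{t_1}\le-1$, so $0\le t_1-t_0\le6\sqrt L/\gamma$. Before $t_1$, only examples with $g_i>(1-\beta)\Gamma-1$ can be inactive, and their fraction is at most $n^{-c}$. None is inactive before $t_0$. Lemma 3.5(iv) therefore gives $X_t=\chi_t+o(1)$ for $t\le t_1$, and the gates are open through time $t_1$.

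Let $p_{t,y}$ be the active fraction of class $y$. We claim that

$$
p_{t,y}\le1-\varepsilon^{1-\beta}\qquad\text{for all }t\ge t_1.
\tag{9}
$$

First suppose $X_t<1/2$. Lemma 3.5(ii) gives $X_t\ge X_{t_1}$ and $t-t_0\le CL/\gamma$, so (4) applies. Since $b_{t,i}\ge0$, every example with $g_i>(1-\beta)\Gamma+1$ is inactive. These examples form a fraction $\varepsilon^{(1-\beta)^2+o(1)}\ge\varepsilon^{1-\beta}$ of each class.

Next suppose $X_t\ge1/2$. Lemma 3.5(i) and (6) give

$$
\frac\varepsilon4\le\frac2n\sum_{i\in I_y}(u_{t,i}-1)\le C\varepsilon L(1-p_{t,y})+\frac{2A_t}{n}.
$$

As $1/n=o(\varepsilon)$, we obtain $1-p_{t,y}\ge c/L$. This proves (9).

Let $F_{y,t}=\frac2n\sum_{i\in I_y}f_{t,i}$. A step with an open gate gives $F_{y,t+1}=(1-\theta)F_{y,t}+\theta p_{t,y}$. For $t\ge t_1$, this is at most $1-\theta\varepsilon^{1-\beta}$. On the other hand, (2), (6) and $v_{y,t}\le1-F_{y,t}$ imply at all times that

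$$
\langle w_t,s_{y,t}\rangle\le\tfrac12(1-F_{y,t})+F_{y,t}+C\varepsilon L.
$$

Since $\varepsilon^{1-\beta}\gg\varepsilon L$, a gate that is open at a time $t\ge t_1$ is also open at $t+1$. □

## B.4 Proof of Lemma 3.8

With $T=T_{\rm in}$,

$$
f_T=\sum_{k=1}^{k_0}\theta(1-\theta)^{k-1}q_{T-k}+(1-\theta)^{k_0}f_{T-k_0},
$$

and $(1-\theta)^{k_0}\le n^{-2}$. In case (i), $\|f_T-\mathbf 1_J\|_1=o(|J|)$. The entries lie in $[0,1]$, so both $\|f_T\|_1$ and $\|f_T\|_2^2$ equal $(1+o(1))|J|$.

In case (ii), $\|f_T\|_2\ge\theta$. Cauchy–Schwarz on the union of the last $k_0$ active sets gives $\|f_T\|_1\le\sqrt{k_0k}\,\|f_T\|_2+1/n$. A step with an empty active set only multiplies $f$ by $1-\theta$. □

## B.5 Proof of Theorem 3.3

Write $T=T_{\rm in}$. The gates are always open by Lemma 3.7(ii). In both parts $\gamma\ell T\le1$, so (4) holds for $t_0\le t\le T$. Also $X_{t_0}\le-3\sqrt L+\gamma+o(1)<0$.

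**Part (i).** Here $b_{t,i}\le\gamma T/n\le L^{-3}$, so

$$
J(X_t+2L^{-3})\subset\mathcal A_t\subset J(X_t-2L^{-3}).
\tag{10}
$$

Put $\pi=L^2\max\{1/n,\ell\}$. The range of $T$ is nonempty only if $\pi\le\varepsilon/L$. As long as $\bar\Phi(X_t)\ge\pi$, equations (3), (10) and (G4) give

$$
X_{t+1}-X_t=(1+o(1))\,\gamma\bar\Phi(X_t).
\tag{11}
$$

Let $t_2$ be the first time after $t_0$ with $X_t\ge\beta\Gamma/4$. By (11),

$$
\gamma(t_2-t_0)\le\gamma+\frac{C\sqrt L}{\bar\Phi(\beta\Gamma/4)}=o(1/\varepsilon),\qquad X_{t_2}\le(1-\beta/2)\Gamma.
$$

In particular $t_2=(1+o(1))/h<T-k_0$.

Define $H(x)=\int_0^x\bar\Phi(u)^{-1}du$. L'Hôpital's rule gives $H(x)\sim1/(x\bar\Phi(x))$ as $x\to\infty$, so $H(X_{t_2})=o(1/\varepsilon)$. After $t_2$, the increments in (11) are at most $n^{-c}$. Thus $\bar\Phi$ changes by a factor $1+o(1)$ within each step, and

$$
H(X_{t+1})-H(X_t)=(1+o(1))\gamma.
$$

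Reaching $\bar\Phi(X_t)<\pi$ would require $H(X_t)\ge c/(\pi\sqrt L)\gg\gamma T$. Hence (11) remains valid through time $T$.

Since $r\ge\beta/\varepsilon$, we obtain $H(X_T)=(1+o(1))r$. It follows that $X_T\sim\sqrt{2\log r}$ and $\bar\Phi(X_T)\sim1/(r\sqrt{2\log r})$. During the last $k_0$ steps, $X_t$ moves by at most $k_0n^{-c}$. By (10) and (G4), Lemma 3.8(i) applies with $J=J(X_T)$ and gives the formula.

**Part (ii).** Here $\ell n\le1/L$. Put $k_t=|\mathcal A_t|$. Whenever $k_t\ge1$, equation (5) gives, for every $j$,

$$
\frac{hk_t}{2n}\le u_{t+1,j}-u_{t,j}\le\frac{3hk_t}{n}.
\tag{12}
$$

The active sets therefore decrease until the first time $t_s$ at which none is active. Let $t^{(i)}\le t_s$ be the first time at which example $i$ is inactive.

*Step 1: $t_s=o(n/\gamma)$.* Consider $t_0\le t<\min\{t_s,n/\gamma\}$. All active examples have been active throughout, so they share the largest possible value $b_t\le1$ of $b_{t,i}$. This value is nondecreasing in $t$. With $Y_t=X_t+b_t$, equations (4) and (3) give

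$$
J(Y_t+\delta)\subset\mathcal A_t\subset J(Y_t-\delta),\qquad Y_{t+1}-Y_t\ge\frac{\gamma k_t}{2n}.
$$

Since $Y_t$ ranges over an interval of length $O(L)$, only $O(n/(\gamma L))$ steps have $k_t\ge L^2$. If $1\le k_t<L^2$, then (G1) and (G4) force $Y_t=\sqrt{2L}+o(1)$, so there are $o(n/\gamma)$ such steps. Finally, $t_0=O(1/(\gamma\varepsilon))=o(n/\gamma)$.

*Step 2: the hardest example is active alone for a long time.* Let $I$ be $I_+$, $I_-$ or $[n]$, and let $i$ be its hardest example. Put $t'=\max_{j\in I\setminus\{i\}}t^{(j)}$, and let $j$ attain the maximum. Since $X_{t_0}<0$, we have $t'>t_0$. At time $t'-1$, example $j$ is active and $b_{t'-1,i}\le b_{t'-1,j}$. By (4) and (G5),

$$
u_{t'-1,i}<1-\varepsilon\Delta/2.
\tag{13}
$$

At time $t'$, at most one example of $I$ is active. Equation (4), (G4) and $b_{t',\cdot}\le1$ force $X_{t'}\ge\sqrt{2L}-2$. Since $\gamma\le(1-\beta)\sqrt{2L}$, equation (3) gives $X_{t'-1}\ge c\sqrt L$. Thus $p_{t'-1}\le n^{-c}$, and the same bound holds up to $t_s$. By (12) and (13), after decreasing $c$,

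$$
u_{t',i}\le1-\varepsilon\Delta/3,\qquad t^{(i)}-t'\ge n^c.
\tag{14}
$$

*Step 3: no other example returns.* Apply Step 2 with $I=[n]$. Between $t'$ and $t_s$, the hardest example gains at least $\varepsilon\Delta/3$ in margin. By (12), every other example $j$ gains at least one sixth as much, so $u_{t_s,j}\ge1+\varepsilon\Delta/18$. Positivity in (5) gives $u_{t+1,j}\ge\rho u_{t,j}$. Therefore, for $t_s\le t\le T$,

$$
u_{t,j}\ge(1-h\ell T)(1+\varepsilon\Delta/18)\ge(1-\varepsilon/L)(1+\varepsilon\Delta/18)>1.
$$

*Step 4: the output.* Take $I=I_y$ in Step 2. From time $t'$ until $T$, only $i_y$ can be active in its class. Unrolling (1) gives

$$
s_y=(1-\theta)^{T-t'}s_{y,t'}+\omega_yz_{i_y},\qquad \omega_y=\frac{2\theta}{n}\sum_{k=t'}^{T-1}(1-\theta)^{T-1-k}q_{k,i_y}.
$$

The term $k=t^{(i_y)}-1$ and (14) show that

$$
\|s_y/\omega_y-z_{i_y}\|\le Cn(1-\theta)^{n^c}.
$$

Decreasing $c$ gives the stated bound. The same calculation with $I=[n]$, applied to $s_++s_-$ and to $f$, gives the remaining claims. □

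## B.6 Proofs of Corollaries 3.2 and 3.4

For Corollary 3.2, let $t_\times=\log(1-\ell)/\log(1-h\ell)$ be the real solution of $m_t=1$, and let $h_0=M\varepsilon\Gamma$. On the sampling interval, $dt_\times/dh=-(1+o(1))h_0^{-2}$. Thus $t_\times$ has an asymptotically constant density on an interval of length $(1+o(1))/(Lh_0)\to\infty$. Its fractional part $U$ is therefore asymptotically uniform.

The two values of $\chi_t$ adjacent to zero are $-(M+o(1))U\Gamma$ and $(M+o(1))(1-U)\Gamma$. The probability of skipping tends to $(1-(1+\beta)/M)_+$. The probability of hitting is at least $\min\{1,(1-\beta)/M\}-o(1)$. Apply Theorem 3.1 and let $\beta\downarrow0$. □

For Corollary 3.4, integrating Mills' ratio gives, whenever $\cos\vartheta\ge c$,

$$
\log(\mathcal R/\mathcal R_*)=(1+o(1))\frac{\sin^2\vartheta}{2\varepsilon^2}.
$$

In Theorem 3.1(i), $s_++s_-=2\bar z+o(\varepsilon)$. By (G2), $\tan\vartheta=(1+o(1))\varepsilon\sqrt{d/n}+o(\varepsilon)$. By (G1), $\tan^2\vartheta=(1+o(1))\nu/2$ for any one-shot coreset, and $\tan^2\vartheta=(1+o(1))\nu$ in Theorem 3.3(ii). Substitution gives the three exponents. The last two differ by

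$$
(1+o(1))\frac{d}{2(1+\nu)(2+\nu)}\ge\frac d{13}.\qquad\square
$$

## B.7 Proof of Theorem 3.9

Write $\eta=\eta_w$ and $\rho=1-\eta\lambda$, and let $H_i=\{w:\langle w,z_i\rangle=1\}$. As in Appendix B.1, no example is active once the total training coefficient of $w_t$ exceeds $2/G$. Hence $w_t$ is bounded uniformly in $t$ and in small $\eta,\lambda$. Constants now depend on the fixed objects of the theorem, and in Steps 1 and 2 also on $w_0$. All estimates are uniform over the inherited coefficients in (2).

*Step 1: the run with $\lambda=0$.* Every margin increases by at least $\eta G/n$ while some example is active. The active sets decrease and, for small $\eta$, become empty at a time $t_s\le2n/(\eta G)$.

Consider the corresponding continuous path, which moves along the sum of the active examples until it meets the next hyperplane. Each such direction is transversal to every $H_i$. Projection along it from $H_i$ to $H_j$ is therefore an affine bijection, and it preserves null sets. For $j\ne k$, the set $H_j\cap H_k$ is null in $H_j$. Since $w_0$ has a density, the path almost surely meets one hyperplane at a time.

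Induction over these finitely many crossings shows that the discrete exit times, multiplied by $\eta$, converge to distinct positive limits as $\eta\to0$. Consecutive exits are thus at least $c/\eta$ steps apart.

We next show that the gates stay open through $t_s$. They are open for the first $c/\eta$ steps, because $s_{y,t}$ lies in the convex hull of $0$, $s_y^{\rm init}$ and the $z_i$. Afterwards $v_{y,t}=o(1)$. Suppose the gate has been open so far. An example that exited $k\ge0$ steps ago has

$$
f_{t,i}u_{t,i}\le(1-\theta)^k\big(1+C\eta(k+1)\big).
$$

Thus every example has $f_{t,i}u_{t,i}\le1+o(1)$, and one with $k\ge1$ has $f_{t,i}u_{t,i}\le1-\theta/2$. If the class contains no example with $k\ge1$, its last example to exit stays active for $c/\eta$ more steps and so has margin at most $1-c$. In both cases (2) gives $\langle w_t,s_{y,t}\rangle\le1-c$, which completes the induction.

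The last example of each class is the only active one in that class for $c/\eta$ steps. As in Step 4 of Appendix B.5, its angle with $s_{y,t_s}$ tends to zero. We have shown that, with probability tending to one as $\eta\to0$, these angles are below $\alpha$ and the margins of the condensed samples stay strictly below one through $t_s$.

*Step 2: the limit $\lambda\to0$.* Fix a small $\eta$ and work on this event. Each iterate of Step 1 is $w_0$ plus one of countably many vectors. It therefore has an absolutely continuous law, and almost surely none of its margins equals one. For small $\lambda$, all indicators up to $t_s$ agree with those of Step 1.

While no example is active, $w_t$ shrinks radially by the factor $\rho$. Define a limiting sequence, starting from the endpoint of Step 1, by repeatedly shrinking $w$ to the first hyperplane $H_j$ and then adding $\eta z_j/n$. Translations preserve null sets. So does central projection between hyperplanes that miss the origin. Hence the index $j$ is almost surely unique at every stage.

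By continuity, for each fixed $k$ and all small $\lambda$, the first $k$ nonempty active sets after $t_s$ are singletons. Each lifts all margins above $1+\eta G/(2n)$. They are therefore at least $c/\lambda$ steps apart, and the number that occur before $\tau/(\eta\lambda)$ is bounded as $\lambda\to0$. The wait from $t_s$ to the first one also tends to infinity.

During each wait, $w_t$ and $s_{y,t}$ shrink radially. Open gates stay open, directions are preserved, and both condensed samples become $o(1)$. When example $j$ is active, the condensed sample of its class becomes $2\theta z_j/n+o(1)$. Its margin is then at most $(2\theta/n)(1+C\eta)+o(1)<1$. The other condensed sample is only rescaled, and its gate stays open because it is $o(1)$. By induction, $\mathcal C$ holds for all small $\lambda$. Fatou's lemma proves the first claim.

*Step 3: essential examples.* Let $w^*$ be the minimum-norm feasible vector, and let $w'$ be the corresponding vector after deleting an essential example $i$. Then $\|w'\|<\|w^*\|$. By Step 2, all margins after $t_s$ are at least $\rho$, so $\|w_t\|\ge\rho\|w^*\|$. For small $\lambda$, it follows that $\langle w_t,w_t-w'\rangle\ge c$.

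Suppose $i$ is never active on $[t_s,T)$, where $T=\lfloor\tau/(\eta\lambda)\rfloor$. Every active $j$ then has $\langle z_j,w_t-w'\rangle\le0$, and hence

$$
\|w_{t+1}-w'\|^2-\|w_t-w'\|^2\le-c\eta\lambda+C\eta^2(p_t+\lambda^2).
$$

Summing $u_{t+1,1}-u_{t,1}\ge\eta Gp_t-C\eta\lambda$ gives $\eta\sum_{t<T}p_t\le C(1+\tau)$. Summing the preceding display and letting $\lambda\to0$ now yields

$$
0\le C-c\tau+C\eta(1+\tau).
$$

This is false for large $\tau$ and small $\eta$. Every essential example is therefore active at some time in $[t_s,T)$, and Step 2 shows that it is copied at the next step. □
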